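# An Exponential Gap Between ε-Covers and Linear Methods in Graph-Based Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

Graph-based semi-supervised learning rests on the belief that the target function cuts few edges of a given graph. The model of Balcan and Blum turns this belief into a label bound: if the labelings with small cuts have an $\epsilon$-cover of size $p$, then $O(\frac1\epsilon\log p)$ labeled vertices suffice. The usual graph algorithms do not construct covers. Most of them use the graph to build features or a kernel and then fit a linear predictor, and one might hope that a good enough kernel recovers the cover bound.

In this paper we show that the loss can be exponential, however the kernel is computed from the graph. For every fixed $\epsilon$ we construct 4-regular graphs on $n$ vertices on which the cover bound is $O(\log n)$, while two broad families of methods learn almost nothing from $n^c$ labels. Here $c>0$ is a small constant depending on $\epsilon$. Every rule that thresholds a linear function of the labels has expected error at least $1/2-\epsilon$ on some target with a small cut. Every predictor in the span of the kernel functions at the labeled vertices, with no restriction on its norm, has nearly the loss of the zero function on some such target, for any nonnegative convex loss. Both bounds are unconditional.

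We also show that a gap of this kind is never more than exponential. It disappears if the cover must include all labelings whose cuts exceed the target's by a suitable factor of order $\log\log n$.

General Terms: Algorithms, Theory.

Additional Key Words and Phrases: Semi-Supervised Learning, Cover Bounds, Graph Kernels, Label Propagation, Lower Bounds, Juntas.

## 1. INTRODUCTION

In the model of [Balcan and Blum 2010], unlabeled data helps by ruling out hypotheses that are incompatible with it. That paper gives two kinds of label bounds. Uniform convergence bounds apply to any algorithm that finds a compatible hypothesis fitting the labels. The stronger $\epsilon$-cover bounds apply to algorithms that first reduce the compatible hypotheses to a few representatives.

Its first illustration of the difference is a graph made of two loosely connected cliques, with incompatibility measured by the cut. There the minimum cut algorithm overfits, although four labelings cover all compatible ones. The same paper places harmonic functions and graph kernels in its model, but does not compare them with the cover bound.

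The two cliques give no reason to prefer covers to kernels, because one eigenvector of the Laplacian separates them. The same is true of any graph with a few well-connected clusters. This suggests a general principle: whenever a graph has few essentially different sparse cuts, some kernel should learn them from about as many labels as the cover does. We ask whether this principle is true, allowing unlimited computation in the choice of the kernel.

### 1.1 Our Contribution

We show that the principle fails, on graphs of constant degree, by a polynomial factor in the size of the graph.

It is well known that linear methods do poorly on large families of orthogonal targets. The difficulty is that we do not get to choose the family. We choose a graph, and every sparse cut of that graph counts toward the cover. The obvious way to get $N$ orthogonal sparse cuts is to take $N$ clusters. But then every union of clusters is a sparse cut, and the cover bound is itself linear in $N$. We need a graph with $n^{\Omega(1)}$ orthogonal sparse cuts that cannot be recombined, except in bounded numbers.

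We obtain it from a quotient of the hypercube by a random linear code, and we describe all of its sparse cuts. Each is close to a function of a bounded number of characters, so the cover has polynomial size.

A second difficulty concerns the algorithms. Dimension arguments readily handle the squared loss, or predictors of bounded norm. A support vector machine with an arbitrary kernel fits neither description. We give a lower bound that holds for all nonnegative convex losses and all norms, and depends only on the dimension.

### 1.2 Summary of Main Results

Fix an accuracy $\epsilon$. On our graphs, the numbers of labels needed to learn a target with a small cut are as follows, where the hidden constants depend on $\epsilon$.

| Method | Goal | Labels |
|---|---|---|
| Best member of an $\epsilon$-cover | error $2\epsilon$ | $O(\log n)$ |
| Any rule linear in the labels | error below $1/2-\epsilon$ | $n^{\Omega(1)}$ |
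| Any kernel machine | convex loss below $1-\epsilon$ times that of the zero function | $n^{\Omega(1)}$ |
| Minimum cut | error below $1/2-\epsilon$ | $\Omega(n)$ |

The first row remains valid if the target's cut is known only up to a constant factor. The third row concerns the surrogate loss; we do not prove a 0-1 bound for general kernel machines. The exponents we obtain are extremely small.

### 1.3 Structure of this Paper

Section 2 defines the methods and states the main theorem. Section 3 constructs the graphs and bounds their covers. Section 4 proves the lower bounds and shows how far they could possibly be extended. Section 5 discusses earlier work, and Section 6 lists open problems. Appendix A states the known results that we use, and Appendix B proves a fourth moment inequality needed in Section 3.

## 2. THE FORMAL SETTING

We work in the transductive version of the model. The learner is given a graph $G$ with $n$ vertices, and the data distribution is uniform on the vertices. A *labeling* is a function from the vertices to $\{-1,1\}$. The learner receives $m$ independent uniform vertices $v_1,\dots,v_m$ and their labels $y_j=c^*(v_j)$.

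The distance between two labelings is the fraction of vertices on which they differ, and the error of a labeling is its distance from $c^*$. A labeling $f$ is *balanced* if $\mathbf E f=0$. Two labelings $f,g$ are *orthogonal* if $\mathbf E[fg]=0$. We set $\mathrm{sign}(0)=1$.

DEFINITION 1. *The unlabeled error rate $err_{unl}(f)$ is the fraction of edges cut by $f$, and $\mathcal C(t)=\{f: err_{unl}(f)\le t\}$. An $\epsilon$-cover of $\mathcal C(t)$ is a set of labelings containing one within distance $\epsilon$ of each member of $\mathcal C(t)$.*

DEFINITION 2. *A* linear rule *predicts $\mathrm{sign}(\theta_0+\sum_j\theta_jy_j)$ at vertex $v$. The coefficients may depend arbitrarily on $G$, $v$, $v_1,\dots,v_m$ and random coins, but not on the labels.*

DEFINITION 3. *A* span method of dimension $k$ *first chooses a space of real functions on the vertices, of dimension at most $k$. The space may depend arbitrarily on $G$, $v_1,\dots,v_m$ and random coins. The method then sees the labels and outputs any function $g$ in the space. For a loss function $\ell$, the loss of $g$ is $\mathbf E_v\,\ell(c^*(v)g(v))$.*

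**Example 1.** The harmonic function of [Zhu et al. 2003] and the method of [Zhou et al. 2004] compute real functions that are linear in the labels. With a fixed threshold they are linear rules. So are nearest neighbor voting, least squares on Laplacian eigenvectors [Belkin and Niyogi 2004], and ridge regression with any graph kernel.

**Example 2.** A kernel machine, such as a support vector machine or kernel logistic regression, outputs $\theta_0+\sum_j\theta_jK(v_j,\cdot)$. Its coefficients depend on the labels, but it is a span method of dimension $m+1$. If the labels are also used to select or combine $R$ kernels computed from the graph, the dimension is at most $Rm+1$.

Our main result is the following.

THEOREM 4. *For every $\epsilon\in(0,1/2)$ and $\alpha\ge1$ there are $t,c>0$ such that, for infinitely many $n$, some 4-regular graph on $n$ vertices has the following properties.*

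1. *For every target in $\mathcal C(\alpha t)$, choosing the empirically best member of a fixed $\epsilon$-cover gives error at most $2\epsilon$, with probability $1-\delta$, from $\lceil\frac{16}\epsilon\ln\frac{2n}\delta\rceil$ labels.*
2. *Every linear rule with at most $n^c$ labels has expected error at least $1/2-\epsilon$ on some target in $\mathcal C(t)$.*
3. *For every convex $\ell:\mathbb R\to[0,\infty)$, every span method of dimension at most $n^c$ has expected loss at least $(1-\epsilon)\ell(0)$ on some target in $\mathcal C(t)$.*
4. *There is a target in $\mathcal C(t)$ such that, given any set of at most $cn$ of its labels, every minimum cut consistent with them has error at least $1/2-\epsilon$.*

**Note:** The cover bound in [Balcan and Blum 2010, Theorem 13] enlarges the class by an additive $2\epsilon$, to absorb the error in estimating compatibility. When the graph is given there is nothing to estimate, and the graph example in that paper also drops this term. We allow an arbitrary constant factor $\alpha$ instead.

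## 3. SAMPLE COMPLEXITY RESULTS

### 3.1 A simple case

On the hypercube $\{0,1\}^M$, the $M$ coordinate functions are orthogonal, and each cuts a $1/M$ fraction of the edges. By the junta theorem of [Friedgut 1998], every labeling with a comparable cut is close to a function of a bounded number of coordinates. The cover therefore has size $M^{O(1)}$.

This is the structure we want, but at the wrong scale. Since $M=\log_2n$, linear rules still succeed with polylogarithmically many labels. We will arrange the same behavior with exponentially many orthogonal cuts, by identifying points of the cube.

### 3.2 The code

We identify vectors in $\mathbb F_2^M$ with subsets of $[M]$, so that $a+b$ is a symmetric difference. Let $\chi_a(x)=(-1)^{a\cdot x}$. For a linear code $\Gamma\subseteq\mathbb F_2^M$, put $V=\mathbb F_2^M/\Gamma^\perp$. The characters $\chi_a$ with $a\in\Gamma$ form an orthonormal basis of the real functions on $V$. For $g:V\to\{-1,1\}$ define

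$$\mathrm{Inf}_i(g)=\Pr_x[g(x)\ne g(x+e_i)],\qquad I(g)=\sum_i\mathrm{Inf}_i(g)=\sum_{a\in\Gamma}|a|\,\hat g(a)^2 .$$

The parameters are an integer $\lambda\ge22$ and a multiple $d$ of 16. We set

$$M=2^\lambda d,\qquad r=\lambda d/4 .$$

LEMMA 5. *For fixed $\lambda$ and all large $d$, there is a code $\Gamma\subseteq\mathbb F_2^M$ of dimension at least $M-r$ such that:*

*(a) at least $2^r$ nonzero codewords have weight at most $d$;*

*(b) for every integer $B$ with $1\le B\le(\lambda-6)/16$ and every $U\subseteq[M]$ with $|U|\le Bd$, the codewords $z$ with $|z\setminus U|\le d/16$ span a space of dimension less than $17B$;*

*(c) every nonzero codeword has weight more than $d/16$, and no $e_i$ lies in $\Gamma^\perp$.*

PROOF. Let $\Gamma$ be the kernel of a uniformly random $r\times M$ matrix. There are at least $(2M/d)^{d/2}=2^{2r+d/2}$ words of weight $d/2$, so some coset of $\Gamma$ contains more than $2^r$ of them. Adding one of these to the others proves (a).

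For (b), we may assume $|U|=Bd$. There are at most $(e2^\lambda)^{Bd}\le2^{8Br}$ such sets. For each of them, the number of words $z$ with $|z\setminus U|\le d/16$ is at most

$$2^{Bd}(16e\,2^\lambda)^{d/16}\le2^{(16B+\lambda+6)d/16}\le2^{r/2}.$$

Any $17B$ linearly independent words all lie in $\Gamma$ with probability $2^{-17Br}$. So (b) fails for this $B$ with probability at most $2^{8Br+17Br/2-17Br}=2^{-Br/2}$.

The same count shows that the first claim of (c) fails with probability at most $2^{-r/2}$. The second fails with probability at most $M2^{r-M}$. The sum of all these probabilities tends to zero as $d$ grows. □

### 3.3 Sparse cuts depend on few characters

Friedgut's argument uses the inequality $\mathbf EF^4\le9^k(\mathbf EF^2)^2$ for polynomials of degree $k$. Here the degree is a constant fraction of $M$, so that inequality is of no use. Property (b) supplies a replacement whose constant does not depend on the degree.

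LEMMA 6. *For every $\gamma\in(0,1)$ there are constants $B_0$ and $\Lambda_0$ with the following property. Let $k$ be a positive integer, and let $\mathcal A$ be a family of subsets of $[M]$, each of size at most $k/2$. Suppose that for every $U$ with $|U|\le B_0k$, at most $L$ sets $z\in\mathcal A+\mathcal A$ satisfy $|z\setminus U|\le2\gamma k$. Then every real linear combination $F$ of the characters $\chi_a$, $a\in\mathcal A$, satisfies*

$$\mathbf EF^4\le\Lambda_0L\,(\mathbf EF^2)^2 .$$

PROOF. See Appendix B. □

THEOREM 7. *For every $\epsilon\in(0,1)$ and $\beta\ge1$ there are integers $K,s,\lambda_0$ such that the following holds for all $\lambda\ge\lambda_0$ and every code as in Lemma 5. Each $g:V\to\{-1,1\}$ with $I(g)\le\beta d$ is within distance $\epsilon/4$ of a function of $\chi_{b_1},\dots,\chi_{b_s}$, for some codewords $b_1,\dots,b_s$ of weight at most $Kd$.*

PROOF. Let $K=\lceil8\beta/\epsilon\rceil$ and $\mathcal A=\{a\in\Gamma:|a|\le Kd\}$. Since $I(g)\le\beta d$, the Fourier weight of $g$ outside $\mathcal A$ is at most $\epsilon/8$.

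Apply Lemma 6 with $k=2Kd$ and $\gamma=1/(64K)$, so that $2\gamma k=d/16$. Put $B_1=\lceil2KB_0\rceil$. If $\lambda\ge16B_1+6$, then Lemma 5(b) allows $L=2^{17B_1}$. Thus $\mathbf EF^4\le\Lambda(\mathbf EF^2)^2$ for every $F$ with Fourier support in $\mathcal A$, where $\Lambda=\Lambda_02^{17B_1}$ depends only on $\epsilon$ and $\beta$.

Let
$$g_i(x)=\tfrac12\big(g(x)-g(x+e_i)\big)=\sum_{a\ni i}\hat g(a)\chi_a(x),$$
and let $F_i$ be the part of this sum with $a\in\mathcal A$. The function $g_i$ takes values in $\{0,\pm1\}$ and is nonzero with probability $\mathrm{Inf}_i(g)$. By Hölder's inequality,

$$\mathbf EF_i^2=\mathbf E[g_iF_i]\le\mathrm{Inf}_i(g)^{3/4}\Lambda^{1/4}(\mathbf EF_i^2)^{1/2},$$

so $\mathbf EF_i^2\le\sqrt\Lambda\,\mathrm{Inf}_i(g)^{3/2}$.

Set $\theta=(\epsilon/(128\beta))^2/\Lambda$ and $U=\{i:\mathrm{Inf}_i(g)\ge\theta\}$. Then

$$\sum_{a\in\mathcal A}|a\setminus U|\,\hat g(a)^2=\sum_{i\notin U}\mathbf EF_i^2\le\sqrt{\Lambda\theta}\,\beta d=\frac\epsilon8\cdot\frac d{16}.$$

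Hence all but $\epsilon/4$ of the Fourier weight of $g$ lies on $\mathcal B=\{a\in\mathcal A:|a\setminus U|\le d/16\}$.

We now use Lemma 5(b) a second time. We have $|U|\le B_2d$ for $B_2=\lceil\beta/\theta\rceil$. Take $\lambda_0=16\max(B_1,B_2)+6$ and $s=17B_2$. Then $\mathcal B$ lies in the span of some $b_1,\dots,b_s\in\mathcal B$. The function $F=\sum_{a\in\mathcal B}\hat g(a)\chi_a$ depends only on $\chi_{b_1},\dots,\chi_{b_s}$, and

$$\Pr[\mathrm{sign}(F)\ne g]\le\mathbf E(g-F)^2\le\epsilon/4 . \qquad\square$$

**Interpretation:** The influential coordinates of $g$ number $O(d)$, so they are far too many for $g$ to be a junta in the usual sense. But only boundedly many independent codewords fit approximately inside them. The codewords play the role that coordinates play on the hypercube.

### 3.4 The graph

Let $X$ be a 3-regular graph on $[M]$ with edge expansion at least an absolute constant $h_0\in(0,1]$ (Theorem 14). The graph $G$ has vertex set $V\times[M]$ and two kinds of edges:

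- each *cloud* $\{x\}\times[M]$ carries a copy of $X$;
- each vertex $(x,i)$ is joined to $(x+e_i,i)$.

By Lemma 5(c), $G$ is simple and 4-regular. It has $n=M|\Gamma|$ vertices and $2n$ edges. We regard a function on $V$ as a labeling of $G$ that is constant on clouds.

THEOREM 8. *For every $\epsilon\in(0,1)$ and $\alpha\ge1$ there are arbitrarily small $t>0$ such that, for infinitely many $n$, some 4-regular graph on $n$ vertices satisfies:*

*(i) $\mathcal C(\alpha t)$ has an $\epsilon$-cover of size at most $n$;*

*(ii) $\mathcal C(t)$ contains at least $n^t$ balanced, pairwise orthogonal labelings;*

*(iii) every labeling $f$ is within distance $10\,err_{unl}(f)/(h_0t)$ of a constant labeling.*

PROOF. Take $K,s,\lambda_0$ from Theorem 7 with $\beta=\alpha/h_0$. Put $t=d/(4M)=2^{-\lambda-2}$, so that $r=\lambda tM$. Choose $\lambda\ge\lambda_0$ large enough that $2\alpha t/h_0\le\epsilon/2$ and $32Ks\lambda t\le1$, and then let $d$ be large. Note that $2^{M/2}\le n\le4^M$.

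A labeling $g$ that is constant on clouds has $err_{unl}(g)=I(g)/(4M)$. The $2^r$ characters given by Lemma 5(a) therefore lie in $\mathcal C(t)$. They are balanced and orthogonal, and $2^r\ge n^{\lambda t/2}\ge n^t$. This proves (ii).

Given any labeling $f$, let $g$ take the majority value of $f$ on each cloud. Suppose $f$ and $g$ differ at $b$ vertices. Then $f$ cuts at least $h_0b$ edges within clouds. Between clouds, $g$ cuts at most $b$ more edges than $f$. Consequently

$$\Pr[f\ne g]\le\frac{2\,err_{unl}(f)}{h_0},\qquad I(g)\le\frac{d\cdot err_{unl}(f)}{h_0t}.\tag{1}$$

If $f\in\mathcal C(\alpha t)$, then $f$ is within $\epsilon/2$ of $g$, and $I(g)\le\beta d$. By Theorem 7, the Boolean functions of $s$ characters of weight at most $Kd$ form an $\epsilon$-cover. Their number is at most

$$2^{2^s}(e2^\lambda)^{Kds}\le2^{2^s}\,2^{8Ksr}\le2^{2^s}\,2^{M/4}\le n$$

for large $d$. This proves (i).

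Finally, Lemma 5(c) gives $\mathrm{Var}(g)\le16\,I(g)/d$. A labeling is within distance $\mathrm{Var}(g)/2$ of a constant, so (iii) follows from (1). □

**Note:** Given the code, this cover can be listed and searched in time polynomial in $n$. Its label bound also has the optimal order in $n$. For fixed labeled vertices and coins, a learner has at most $2^m$ possible outputs. By Bessel's inequality, its average correlation with $N$ orthogonal targets is then at most $\sqrt{2^m/N}$. So $\Omega(\log n)$ labels are necessary.

## 4. ALGORITHMIC RESULTS

The next two theorems apply to any pairwise orthogonal labelings $f_1,\dots,f_N$ of $n$ vertices.

### 4.1 Linear rules

THEOREM 9. *For every $\eta\in(0,1)$ there is a positive integer $\kappa$ such that every linear rule with $m$ labels has expected error, averaged over the targets $f_1,\dots,f_N$, at least*

$$\frac12-\frac\eta2-\frac{2(m+1)^\kappa}{\sqrt N}.$$

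PROOF. Let $v_0$ be a uniform test vertex. Fix $v_0,\dots,v_m$ and the coins. The prediction at $v_0$ is then a halfspace $h(y_1,\dots,y_m)$.

Let $q_-\le h\le q_+$ be the polynomials of degree at most $\kappa$ given by Theorem 13. Their coefficients have absolute value at most $\mathbf E|q_\pm|\le2$. For $y_0\in\{-1,1\}$,

$$y_0h(y)\le\tfrac12(1+y_0)\,q_+(y)-\tfrac12(1-y_0)\,q_-(y).$$

The right side has constant term at most $\eta$. It has at most $2(m+1)^\kappa$ other monomials, each with coefficient at most 2 in absolute value.

Substitute $y_j=f_a(v_j)$ and average over $a\in[N]$. A monomial indexed by a nonempty $S\subseteq\{0,\dots,m\}$ becomes
$$\beta_S=\frac1N\sum_a\prod_{j\in S}f_a(v_j).$$
Over the choice of the vertices, orthogonality gives $\mathbf E\beta_S^2=1/N$.

The expected correlation between prediction and label is therefore at most
$$\eta+2\sum_{1\le|S\cap\{0,\dots,m\}|,\ |S\setminus\{0\}|\le\kappa}\mathbf E|\beta_S|\le\eta+\frac{4(m+1)^\kappa}{\sqrt N}.$$
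The error is half of one minus this correlation. □

### 4.2 Span methods

Without a bound on the norm, a predictor may use very different scales in different parts of the graph, and its correlation with the target says little about its hinge loss. We deal with this by discounting a small amount of mass, chosen so that the remaining weighted data is exactly uncorrelated with every feature.

THEOREM 10. *Let $\phi$ be any map from the vertices to $\mathbb R^k$, and let $\ell:\mathbb R\to[0,\infty)$ be convex. For all $w_1,\dots,w_N\in\mathbb R^k$,*

$$\frac1N\sum_{a=1}^N\mathbf E_v\,\ell\big(f_a(v)\langle w_a,\phi(v)\rangle\big)\ \ge\ \ell(0)\Big(1-3\big(k^2/N\big)^{1/3}\Big).$$

PROOF. Let $\eta=(k^2/N)^{1/3}$. We may assume $\eta<1/3$. Since $N\le n$, this gives $\eta<1-k/n$. The left side is continuous in $\phi$, so we may also assume that any $k$ of the vectors $\phi(v)$ are linearly independent.

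We first choose a normalization. For a positive definite $k\times k$ matrix $S$, let

$$\Phi(S)=\mathbf E\ln(1+\phi^TS\phi)-\frac\eta k\ln\det S .$$

By general position and compactness, there is $c_0>0$ such that every unit vector $e$ satisfies $|\langle e,\phi(v)\rangle|\ge c_0$ for all but at most $k-1$ vertices. If $s_1$ and $s_k$ are the largest and smallest eigenvalues of $S$, it follows that

$$\Phi(S)\ge\Big(1-\frac kn\Big)\ln(1+c_0^2s_1)-\eta\ln s_1+\frac\eta k\ln\frac{s_1}{s_k}.$$

The right side tends to infinity as $S$ leaves compact subsets of the positive definite cone. So $\Phi$ has a minimizer $S$.

Define
$$\psi=S^{1/2}\phi,\qquad\omega=(1+|\psi|^2)^{-1/2},\qquad u=\omega\psi .$$
The vanishing of the gradient of $\Phi$ says that $\mathbf E[uu^T]=(\eta/k)I$. Hence $\mathbf E|u|^2=\eta$. Also $|u|<1$ everywhere, and $\mathbf E\omega\ge\mathbf E\omega^2=1-\eta$.

Next we construct the weights. Let $b_a=(k/\eta)\,\mathbf E[f_au]$. If $|b_a|\le1$, define

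$$h_a=\omega\cdot\frac{1-f_a\langle b_a,u\rangle}{1+|b_a|}.$$

Then $0\le h_a\le1$, and
$$\mathbf Eh_a\ge(1-\eta)\frac{1-|b_a|}{1+|b_a|}\ge1-\eta-2|b_a| .$$
Moreover,

$$\mathbf E[h_af_a\psi]=\frac{\mathbf E[f_au]-\mathbf E[uu^T]\,b_a}{1+|b_a|}=0,$$

and so $\mathbf E[h_af_a\phi]=0$.

Let $\sigma$ be a subgradient of $\ell$ at zero. Since $\ell\ge0$, we have $\ell(z)\ge h_a\ell(z)\ge h_a(\ell(0)+\sigma z)$ at every vertex and for every real $z$. Therefore

$$\mathbf E\,\ell(f_a\langle w_a,\phi\rangle)\ge\ell(0)\,\mathbf Eh_a\ge\ell(0)(1-\eta-2|b_a|).$$

If $|b_a|>1$, the resulting bound holds trivially.

By Bessel's inequality, $\sum_a|\mathbf E[f_au]|^2\le\mathbf E|u|^2=\eta$. The average of $|b_a|$ is thus at most $k/\sqrt{\eta N}=\eta$, which completes the proof. □

**Interpretation:** The weights $w_a$ may be chosen with full knowledge of the target. The obstacle is therefore the feature space itself, and no method of training within it helps.

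### 4.3 Proof of the main theorem

PROOF OF THEOREM 4. Take the graphs of Theorem 8, with their $N\ge n^t$ orthogonal targets. Let $\kappa$ be given by Theorem 9 with $\eta=\epsilon$. Put $c=\min\{t/(4\kappa),\ \epsilon h_0t/20\}$, and let $n$ be large.

Part 1 follows from Theorem 8(i) and Theorem 12. Part 2 follows from Theorem 9, because $(n^c+1)^\kappa/\sqrt N$ tends to zero.

For part 3, fix the labeled vertices and coins. This fixes the space, independently of the target. By Theorem 10, the loss averaged over targets is at least $(1-3n^{-t/6})\ell(0)$. Averaging over the labeled vertices and coins gives a target as claimed.

For part 4, take any of the balanced targets. Cutting off the positively labeled vertices costs at most $4m$ edges. So a minimum consistent cut $f$ has $err_{unl}(f)\le2m/n$. By Theorem 8(iii), $f$ is within distance $20m/(h_0tn)\le\epsilon$ of a constant, and a constant has error $1/2$. □

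### 4.4 Limits on the gap

The following bounds hold on every graph.

THEOREM 11. *Let $t>0$ and $\epsilon\in(0,1)$.*

*(a) If $\mathcal C(t)$ has an $\epsilon$-cover of size $p$, then some linear rule has expected error at most $4\epsilon+p/m$ on every target in $\mathcal C(t)$.*

*(b) Let $q\ge2$ be an integer and $\alpha=(1+\log_2q)/\epsilon$. If $\mathcal C(\alpha t)$ has an $\epsilon$-cover of size less than $e^{\epsilon q/2}$, then some linear rule has expected error at most $15\epsilon+q/m$ on every target in $\mathcal C(t)$.*

PROOF. (a) Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of the span of the cover, and predict the sign of
$$g=\sum_i\Big(\frac1m\sum_jy_j\psi_i(v_j)\Big)\psi_i .$$
The target is within squared distance $4\epsilon$ of this span. Each of the at most $p$ coefficients is estimated without bias and with variance at most $1/m$. So the expected value of $\mathbf E_v(c^*-g)^2$ is at most $4\epsilon+p/m$, and this bounds the error.

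(b) Let $\mu$ be the uniform measure, and start with all vertices in one part. Call a part *large* if its measure exceeds $1/q$. Split a large part $P$ whenever it has a nonempty subset $S$ such that $\mu(S)\le\mu(P)/2$ and the edges between $S$ and $P\setminus S$ form less than a $(t/\epsilon)\mu(S)$ fraction of all edges.

Each vertex is on the smaller side of a split at most $1+\log_2q$ times. So at the end, every labeling that is constant on parts lies in $\mathcal C(\alpha t)$.

Let $\beta$ be the total measure of the small parts, and suppose that $\beta\ge4\epsilon$. Label the parts independently at random. The disagreement with any fixed labeling on the small parts has mean $\beta/2$. By Hoeffding's inequality, it is at most $\epsilon$ with probability at most $e^{-\beta q/8}\le e^{-\epsilon q/2}$. This contradicts the size of the cover, so $\beta<4\epsilon$.

Merge the small parts, leaving at most $q$ blocks. No large part can be split, so the minority sets of a target in $\mathcal C(t)$ within the large parts have total measure at most $\epsilon$. The minority sets in all blocks therefore have measure at most $5\epsilon$.

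Predict by a majority vote of the labels in each block. If a block has minority fraction $\nu$ and receives a label, Markov's inequality shows that the vote is wrong or tied with probability at most $2\nu$. The expected measure of blocks without a label is at most $q/m$. The expected error is thus at most $3\cdot5\epsilon+q/m$. □

**Interpretation:** By (a), linear rules never need more than exponentially many labels in the cover bound, so Theorem 4 has the largest possible form. In (b), take $q=\lceil3\ln n/\epsilon\rceil$. If a cover of size $n$ survives a factor $\alpha=O_\epsilon(\log\log n)$, then a linear rule reaches error $16\epsilon$ from $O(\epsilon^{-2}\log n)$ labels. For small $\epsilon$, the arbitrary constant $\alpha$ in Theorem 8 therefore cannot grow as fast as this.

## 5. RELATED WORK

### 5.1 Graphs with Many Sparse Cuts

The hypercube of Section 3.1 forces linear rules to use only polylogarithmically many labels. The short code of [Barak et al. 2015] is a hypercontractive graph with $2^{(\log n)^\delta}$ orthogonal sparse cuts, for a constant $\delta<1$. That is still less than any power of $n$.

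[d'Orsi et al. 2024] exhibit Cayley graphs of logarithmic degree with polynomially many orthogonal sparsest cuts. They also give nets of size $\exp((\Delta/\epsilon)^{O(\Delta)})$ for the sparse cuts of Abelian Cayley graphs of degree $\Delta$, but this bound is vacuous at logarithmic degree. Theorem 8 gives polynomially many orthogonal sparse cuts together with a cover of polynomial size.

Quotients of the cube by codes were used in metric geometry by [Khot and Naor 2006]. Lemma 5(b) uses the linear independence argument of [Zyablov and Pinsker 1981]. The influence calculation in Theorem 7 is that of [Friedgut 1998]. The passage to degree four is a replacement product; see [Reingold et al. 2002]. The proof of Lemma 6 borrows the idea of a small fingerprint that determines a container, from [Kleitman and Winston 1982], and is influenced by the spread arguments of [Alweiss et al. 2021]. The splitting in Theorem 11(b) is a standard expander decomposition; see [Kannan et al. 2004].

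### 5.2 Lower Bounds for Linear Methods

Lower bounds from orthogonal targets appear in [Warmuth and Vishwanathan 2005] and [Kamath et al. 2020] for the squared loss, and in [Daniely and Malach 2020] for the hinge loss under a norm bound. Theorem 10 covers all nonnegative convex losses with no norm bound. Its normalization is a softened version of the radial isotropy of [Forster 2002], and is familiar in statistics as an M-estimate of scatter [Kent and Tyler 1991]. Theorem 9 is an application of [Diakonikolas et al. 2010].

### 5.3 Other Limits on Semi-Supervised Algorithms

[Nadler et al. 2009] show that the harmonic function degenerates on geometric graphs when labels are scarce. That result concerns a particular kernel, whereas ours concerns all of them. [Dughmi and Pour 2026] show, for a specially constructed class, that polynomially many calls to an empirical risk minimization oracle cannot match the best distribution-specific learner. In our setting the class consists of all labelings, and compatibility is the ordinary cut.

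## 6. CONCLUSIONS

A small cover of the compatible hypotheses is a stronger resource than any fixed linear representation of the data. We have shown this for the most common graph-based compatibility notion, on graphs of degree four: logarithmically many labels suffice, while linear rules and kernel machines need polynomially many, in 0-1 loss and convex loss respectively. To attain the cover bound on all graphs, a method must use the labels in some way that these two families do not.

### 6.1 Open Problems and Future Directions

Our exponent $c$ decreases extremely fast with $\epsilon$. Can it be made an absolute constant, or even close to one?

Does the lower bound for span methods hold in 0-1 loss? On our graphs, this would give a polynomial lower bound on the approximate sign rank of a submatrix of the Hadamard matrix, a quantity related to depth-two threshold circuits [Alman and Williams 2017].

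Finally, our results are not computational lower bounds. Can one polynomial-time algorithm attain the cover bound on every graph?

## A. STANDARD RESULTS

The first result is the cover argument of [Benedek and Itai 1991]. It follows from Chernoff bounds at the threshold $3\epsilon/2$.

THEOREM 12. *Suppose a set of $p$ labelings contains one of error at most $\epsilon$. Given $m\ge\frac{16}\epsilon\ln\frac{2p}\delta$ labels, with probability at least $1-\delta$ its empirically best member has error at most $2\epsilon$.*

THEOREM 13 [Diakonikolas et al. 2010]. *For every $\eta\in(0,1)$ there is a positive integer $\kappa$, independent of $m$, with the following property. Every halfspace $h:\{-1,1\}^m\to\{-1,1\}$ admits multilinear polynomials $q_-\le h\le q_+$ of degree at most $\kappa$ such that $\mathbf E[q_+-h]\le\eta$ and $\mathbf E[h-q_-]\le\eta$ under the uniform distribution.*

THEOREM 14 [Bollobás 1988]. *There is $h_0\in(0,1]$ such that, for every large even $M$, some 3-regular graph on $M$ vertices has at least $h_0|S|$ edges leaving each set $S$ with $|S|\le M/2$.*

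## B. ADDITIONAL PROOFS

PROOF OF LEMMA 6. We have $\mathbf EF^4=\sum_z\big(\sum_a\hat F(a)\hat F(a+z)\big)^2$. It therefore suffices to take $u\ge0$ supported on $\mathcal A$ with $\sum_au(a)^2=1$, and to bound

$$\Lambda=\sum_z\rho(z)^2,\qquad\text{where }\rho(z)=\sum_au(a)u(a+z).$$

The idea is to write one set $z$ in several ways, as $z=a_p+c_p$. The set $a_p\cup c_q$ covers most of $z$, and a random sample from $z$ predicts nearly all of the rest. By hypothesis, this leaves at most $L$ choices for $z$. We will show that a sample of bounded size is enough unless $\Lambda\le L$.

Set
$$\nu=2^{\lceil1/\gamma\rceil},\qquad\tau=\exp(-80\nu^22^\nu/\gamma),\qquad B_0=1+2/\tau .$$
Choose a positive integer $j_0$ such that

$$\sum_{j\ge j_0}\big(2^\nu e^{-\gamma j/8}+(1+\nu^2)2^{-j}\big)<1.\tag{2}$$

We prove the lemma with $\Lambda_0=e^{7j_0}$.

**The experiment.** Draw $z$ with probability $\rho(z)^2/\Lambda$, and note that $|z|\le k$. Given $z$, draw the following independently:

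- sets $a_1,\dots,a_\nu$, each equal to $a$ with probability $u(a)u(a+z)/\rho(z)$, and put $c_p=a_p+z$;
- samples $\xi_1,\xi_2,\dots$, each equal to any given element of $z$ with probability $1/k$, and blank otherwise.

For a set $A$ of indices, $\xi_A$ denotes the corresponding tuple of samples, or the set of its entries.

**Cells.** For $I\subseteq[\nu]$, partition $z$ into *cells* according to membership in the sets $a_p$, $p\in I$. Call a cell *mixed* if it lies in some but not all of these sets. We claim that some $I$ with $|I|\ge2$ has no mixed cell larger than $\gamma k$.

Start with $I=[\nu]$. If a larger mixed cell exists, divide $I$ according to whether $a_p$ contains it, and keep the larger side. The elements of that cell are never in a mixed cell again. The cells found in different rounds are thus disjoint, so there are fewer than $1/\gamma$ rounds. At least two indices remain, which proves the claim.

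Fix such an $I$ as a function of $z,a_1,\dots,a_\nu$. Let $Y$ be the union of the mixed cells. Let $\mathcal X$ consist of the mixed cells and the empty set, so that $|\mathcal X|\le2^\nu$. For distinct $p,q\in I$, put
$$P_{pq}=(z\cap a_p)\setminus a_q\subseteq Y .$$
Every mixed cell is an intersection of between one and $\nu^2$ of these sets. Since $c_q=a_q+z$, we also have

$$P_{pq}\subseteq a_p\cap c_q,\qquad z\setminus P_{qp}\subseteq a_p\cup c_q.\tag{3}$$

**Weights and containers.** Let $W=z'\cup a'$, where $z'$ is distributed as $z$, and $a'$ equals $a$ with probability $u(a)^2$. Define $w(T)=\Pr[T\subseteq W]$. This function is decreasing in $T$, and it satisfies

$$w(\emptyset)=1,\qquad w(T)\ge\Pr[T\subseteq z],\qquad w(T)\ge\sum_{a\supseteq T}u(a)^2 .$$

Because $|W|\le2k$, for every $j\ge0$ we have

$$\sum_{v\in[M]^j}w(T\cup v)\le(2k)^jw(T).\tag{4}$$

When $w(T)>0$, let $U(T)=\{i:w(T\cup\{i\})\ge\tau w(T)\}$. Then $T\subseteq U(T)$, and $|U(T)|\le2k/\tau$ by (4).

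For $S\subseteq z$, let $T_j(S)=S\cap\{\xi_1,\dots,\xi_j\}$. Let $J(S)$ be the least $j\ge0$ with $|S\setminus U(T_j(S))|\le\gamma k$. It is finite almost surely, because all of $S$ is eventually sampled. Put

$$J=\max\Big(j_0,\ \max_{x\in\mathcal X}J(Y\setminus x)\Big),\qquad\varphi(S)=-\ln w(T_J(S)).$$

**Three events.** We bound the probability that each of the following statements fails, for a given $j\ge j_0$.

*(E1) If $x\in\mathcal X$ and $J(Y\setminus x)\ge j$, then $w(T_j(Y\setminus x))\le\tau^{\gamma j/2}$.*

Condition on $z,a_1,\dots,a_\nu$, and let $S=Y\setminus x$. Before time $J(S)$, the next sample lies in $S$ and outside the current set $U(\cdot)$ with probability more than $\gamma$. Each such sample multiplies the weight by less than $\tau$. Comparing with a binomial variable and using a Chernoff bound, we find that (E1) fails with probability at most $2^\nu e^{-\gamma j/8}$.

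*(E2) If $A,A'\subseteq[j]$ and $\xi_{A\cup A'}$ has no blanks, then $w(\xi_A)w(\xi_{A'})\le16^jw(\xi_{A\cup A'})w(\xi_{A\cap A'})$.*

Let $R=A\cup A'$. A tuple $v$ without blanks equals $\xi_R$ with probability at most $k^{-|R|}w(v)$. So the expectation of $w(\xi_A)w(\xi_{A'})/(w(\xi_R)w(\xi_{A\cap A'}))$, on the event of no blanks, is at most

$$k^{-|R|}\sum_{v:\,w(v)>0}\frac{w(v_A)w(v_{A'})}{w(v_{A\cap A'})}\le2^{|R|}.$$

Here we used (4), summing first over $v_{A'\setminus A}$ and then over $v_A$. There are $4^j$ pairs $A,A'$. By Markov's inequality, (E2) fails with probability at most $2^{-j}$.

*(E3) Let $p,q\in[\nu]$ be distinct, let $A\subseteq A'\subseteq R\subseteq[j]$, and let $E\subseteq R$. Suppose that $\xi_R$ has no blanks and*

$$\xi_A\subseteq a_p\cap c_q,\qquad\xi_{A'}\subseteq a_p\cup c_q,\qquad\big|z\setminus(a_p\cup c_q\cup U(\xi_E))\big|\le2\gamma k.\tag{5}$$

*Then*

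$$\Lambda\cdot\frac{u(a_p)u(c_q)}{u(a_q)u(c_p)}\cdot\frac{w(\xi_R)}{w(\xi_A)w(\xi_{A'})}\le32^jL.\tag{6}$$

A value of $(z,a_p,a_q)$, together with $\xi_R=v\subseteq z$, has probability
$$u(a_p)u(c_p)u(a_q)u(c_q)\,\Lambda^{-1}k^{-|R|}.$$
It is determined by $a=a_p$, $c=c_q$, $v$ and $z$. Given $a$, $c$ and $v$, the last condition in (5) leaves at most $L$ choices for $z$, since $|a\cup c\cup U(v_E)|\le B_0k$.

The expectation of the left side of (6), on the event that the hypotheses hold, is therefore at most

$$Lk^{-|R|}\sum_{a,c}u(a)^2u(c)^2\sum_v\frac{w(v)}{w(v_A)w(v_{A'})},$$

where $v$ ranges over tuples with $w(v)>0$, $v_A\subseteq a\cap c$ and $v_{A'}\subseteq a\cup c$. We evaluate this in four steps.

1. By (4), summing $w(v)/w(v_{A'})$ over $v_{R\setminus A'}$ gives at most $(2k)^{|R\setminus A'|}$.
2. There are at most $k^{|A'\setminus A|}$ choices for $v_{A'\setminus A}$.
3. Summing $u(a)^2u(c)^2$ over $a,c\supseteq v_A$ gives at most $w(v_A)^2$.
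4. What remains is $\sum_{v_A}w(v_A)\le(2k)^{|A|}$.

The expectation is thus at most $2^jL$. There are at most $\nu^28^j$ choices of $p,q,A,A',R,E$. By Markov's inequality, (E3) fails with probability at most $\nu^22^{-j}$.

By (2), there is an outcome of the experiment in which $J$ is finite and all three statements hold for every $j\ge j_0$. Fix it.

**Conclusion.** Since $\ln16<3$, statement (E2) gives, for all $S,S'\subseteq z$,

$$\varphi(S\cup S')+\varphi(S\cap S')\le\varphi(S)+\varphi(S')+3J.\tag{7}$$

For $S\subseteq Y$ define

$$\zeta(S)=\varphi(S)+\varphi(Y\setminus S)-\varphi(Y),\qquad\psi(S)=\varphi(Y)-\varphi(Y\setminus S).$$

Then $\varphi=\zeta+\psi$ and $\psi\ge0$, and (7) gives $\zeta\ge-3J$. Apply (7) to $S,S'$ and to their complements in $Y$, and use $\zeta(S\cup S')\ge-3J$. This gives

$$\zeta(S\cap S')\le\zeta(S)+\zeta(S')+9J.\tag{8}$$

Take distinct $p,q\in I$, and $x\in\mathcal X$ with $x\subseteq P_{qp}$. Let $A$, $A'$ and $R$ consist of the indices $i\le J$ for which $\xi_i$ lies in $P_{pq}$, in $Y\setminus P_{qp}$ and in $Y\setminus x$, respectively. Let $E=\{i\in R:i\le J(Y\setminus x)\}$.

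The first two conditions in (5) follow from (3). For the third, (3) shows that the uncovered part of $z$ lies in the union of $x$ and $(Y\setminus x)\setminus U(\xi_E)$. Each of these has size at most $\gamma k$. So (6) holds with $j=J$, and

$$\ln\frac\Lambda L+\ln\frac{u(a_p)u(c_q)}{u(a_q)u(c_p)}+\varphi(P_{pq})+\varphi(Y\setminus P_{qp})-\varphi(Y\setminus x)\le\frac72J .$$

Add the same inequality with $p$ and $q$ exchanged and with $\emptyset$ in place of $x$. The ratios cancel, leaving

$$2\ln\frac\Lambda L+\zeta(P_{pq})+\zeta(P_{qp})+\psi(x)\le7J.\tag{9}$$

In particular, $\Lambda\le e^{7J}L$. If $J=j_0$ or $\Lambda\le L$, the lemma follows.

Suppose instead that $J>j_0$ and $\Lambda>L$. Then (9) gives $\zeta(P_{pq})\le10J$ for all distinct $p,q\in I$, and $\psi(x)\le13J$ for every mixed cell $x$. By (8), every mixed cell has $\zeta(x)\le19\nu^2J$, and so $\varphi(x)\le(19\nu^2+13)J$. Summing over the mixed cells with (7), we get

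$$\varphi(Y)\le35\,\nu^22^\nu J .$$

On the other hand, $J=J(Y\setminus x)$ for some $x\in\mathcal X$. By (E1),

$$\varphi(Y)\ge\varphi(Y\setminus x)\ge\frac{\gamma J}2\ln\frac1\tau=40\,\nu^22^\nu J .$$

This contradiction completes the proof. □
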